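\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\VLJ}{V_{\mathrm{LJ}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf e}
\newcommand{\cD}{\mathcal D}

\title{The Limits of Diameter Bounds for Lennard--Jones-Type Clusters:\\
The Cube-Root Law and Its Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified diameter bounds for $N$-atom Lennard--Jones clusters grow
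linearly in $N$, whereas a stable potential with a repulsive core and an
attractive tail is expected to produce ground states of diameter
$N^{1/3}$. We show that this expectation is false for the class as a
whole. We construct a continuous, stable, radial pair potential in
$\R^3$, equal to $r^{-12}-2r^{-6}$ for all $r\ge1$ and for all small $r$,
whose ground states $X_N$ and ground-state energies $V_N^*$ satisfy
\[
\diam X_N=N^{3/4+o(1)},\qquad V_N^*=-\mu N+N^{1/4+o(1)}.
\]
The statement holds along all sizes and for all minimizers. There is no
surface term of order $N^{2/3}$, and every ball of radius $O(N^{1/3})$
contains a vanishing fraction of the atoms, so no macroscopic object in
the sense of Blanc and Lewin forms along any subsequence. Consequently no
method, by layers or otherwise, can certify a diameter exponent below
$3/4$ for all such potentials. The proof builds an infinite porous
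framework whose copies cannot be cut and repacked with a gain in energy,
despite their mutual attraction, and encodes it in a single function of
the distance. The diameter problem for the unmodified Lennard--Jones
potential is not settled here.
\end{abstract}

\noindent\textbf{MSC 2020:} 82B21 (primary); 90C26, 52C25 (secondary).\\
\textbf{Keywords:} Lennard--Jones clusters; diameter bounds; ground
states; surface energy; certification limits.

\section{Introduction}\label{sec:intro}

A deterministic solver for an atomic cluster starts from a box known to
contain a ground state. For the potential $\VLJ(r)=r^{-12}-2r^{-6}$ such
boxes come from the layer argument of Kuznetsov and Sahinidis \cite{ks}.
Its bound on the diameter is $N-\Theta(\sqrt N)$ \cite{lecomteB}, and the
refinements in \cite{lecomteB,li} do not alter the leading order. A lump
of ordinary matter has diameter of order $N^{1/3}$. Lecomte
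\cite{lecomte} showed that the discrepancy is built into the method:
above a threshold on the singleton cost, no separable bilinear layer
relaxation gains more than $O(\sqrt N)$ on the trivial bound, for any
potential with $V(1)=-1$ and $V\le0$ on $[\sqrt2,\infty)$. This raises a
prior question. Is the cube-root law true for such potentials, so that a
better method could hope to reach it?

The same question arises in the theory of crystallization. Blanc and
Lewin \cite[Section~1.4]{bl} say that a macroscopic object forms if the
empirical measures of the ground states, contracted by $N^{1/3}$,
converge along a subsequence and up to translations to a bounded,
compactly supported probability density. They ask for conditions on the
potential that guarantee this. For planar potentials with a narrow
short-range well, formation of a macroscopic cluster is proved in
\cite{afs}. In general some attraction at long range is the natural
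hypothesis, since otherwise the atoms may settle into molecules or chains
that ignore one another. With an attractive tail there is a persuasive
reason for compactness: a long rod or a wide plate can be cut into pieces
which, when stacked, regain more energy than the cuts cost.

We prove that this reasoning fails, and by a power of $N$. A continuous
modification of $\VLJ$ inside the interval $(0,1)$ has ground states of
diameter $N^{3/4+o(1)}$. The particles are identical, the interaction is
pairwise and radial, and the whole attractive branch of $\VLJ$ is
retained. We know of no earlier example in which ground states with an
attractive tail violate the cube-root law. The potential is constructed
for the purpose, and the modification is large. The result therefore
restricts the possible proofs of the cube-root law for $\VLJ$ without
suggesting that the law is false there.

Several ingredients have antecedents. Oscillating potentials were used by
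Hamrick and Radin \cite{hr} to produce nonperiodic ground states on the
line. The recovery of generic points from unlabelled distances is due to
Boutin and Kemper \cite{bk}, and its local use by trilateration appears
in \cite{ggtz}; Lemma~\ref{lem:exact} adapts these arguments. The
treatment of faults scale by scale is in the spirit of \cite{gacs,drs},
and Lemma~\ref{lem:sizes} is a sampling argument of the kind used for
$\eps$-nets \cite{hw}. The main new step is
Proposition~\ref{prop:adhesion}, which bounds the attraction between
arbitrarily many, arbitrarily placed fragments of one framework by the
cost of their faults.

\section{The class and the floor}\label{sec:main}

\begin{definition}[Admissible potential]\label{def:class}
A continuous function $U:(0,\infty)\to\R$ is \emph{admissible} if
$U(r)\to+\infty$ as $r\downarrow0$, $U$ is strictly increasing on
$[1,\infty)$, and $U(r)=O(r^{-6})$ as $r\to\infty$. A \emph{modification}
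of $U$ is a continuous function equal to $U$ on $(0,r_0]\cup[1,\infty)$
for some $r_0\in(0,1)$.
\end{definition}

The Lennard--Jones potential is admissible, as is every normalized Mie
potential with attractive exponent at least $6$. Modifications are again
admissible. For an admissible $V$ put
\[
E(X)=\sum_{\{x,y\}\subset X}V(|x-y|),\qquad
V_N^*=\inf\{E(X):X\subset\R^3,\ |X|=N\}.
\]
The sequence $V_N^*$ is subadditive, and the infimum is attained because
$V$ is negative at infinity \cite[Section~1.2]{bl}. The projection of a
minimizer on a line has no gap longer than $1$, since shortening such a
gap lowers the energy. Balls $B(p,r)$ are closed.

\begin{theorem}[Failure of the cube-root law]\label{thm:main}
Every admissible potential has a modification $V$ with the following
properties. For some $\mu>0$, $V_N^*\ge-\mu N$ for all $N$, and
\[
V_N^*=-\mu N+N^{1/4+o(1)}.
\]
Uniformly over all minimizers $X_N$, all $p\in\R^3$ and all $r\ge1$,
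\[
\diam X_N=N^{3/4+o(1)},\qquad |X_N\cap B(p,r)|\le r\,N^{1/4+o(1)}.
\]
\end{theorem}

\begin{corollary}[No macroscopic object]\label{cor:macro}
For this potential, any minimizers $X_N$ and any centres $p_N$, the
measures $N^{-1}\sum_{x\in X_N}\delta_{(x-p_N)/N^{1/3}}$ converge vaguely
to zero.
\end{corollary}

\begin{proof}
A fixed ball receives mass at most $N^{1/3+1/4-1+o(1)}$.
\end{proof}

\begin{corollary}[No uniform bound for smooth potentials]\label{cor:smooth}
There are $r_0\in(0,1)$ and $M<\infty$ such that no estimate
$\diam X_N\le CN^\alpha$ with $\alpha<3/4$ holds uniformly over the
potentials $\VLJ+W$ with $W\in C_c^\infty(r_0,1)$ and $\|W\|_\infty\le M$.
\end{corollary}

\begin{proof}
Apply the theorem to $\VLJ$ and approximate $V-\VLJ$ uniformly by
$W_j\in C_c^\infty(r_0,1)$. For fixed $N$, the minimizers of $\VLJ+W_j$
have diameter at most $N$ and minimal distance bounded below. Up to
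translations they accumulate at minimizers of $V$, which would inherit
the estimate.
\end{proof}

\begin{remark}[A floor for every certificate]\label{rem:floor}
A modification of $\VLJ$ satisfies the hypotheses of
\cite[Proposition~3]{lecomte}, hence the witness axioms of that paper.
For the potential of Theorem~\ref{thm:main}, every correct upper bound on
the diameter is at least $N^{3/4-o(1)}$, whatever relaxation produces it.
\end{remark}

The proof takes three sections. Section~\ref{sec:template} constructs a
set $S\subset\Z^3$, the template. At scale $L$ it contains a row of about
$L^{1/2}$ cages, each of width $L$ and mass about $L^{3/2}$, joined by
about $L^{1/2}$ wires. The row has mass $L^2$ and length $L^{3/2}$, which
explains the exponents. Section~\ref{sec:adhesion} proves that fragments
of $S$ adhere only weakly. Section~\ref{sec:potential} constructs a
potential whose minimizers consist of such fragments.

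\section{The template}\label{sec:template}

\subsection{Cages}

Fix a large integer $k_0$. For $k\ge0$ write $n=k+k_0$ and set
\[
q_k=2^{n^2},\qquad g_k=2^{\lceil n^{3/2}\rceil},\qquad \bar s_k=2^{30n}.
\]
We take $k_0$ large enough for Lemma~\ref{lem:sizes} and for the
inequalities $q_k\ge100\max(g_k,\bar s_{k+1})$. Define
\begin{gather*}
L_k=\prod_{i<k}q_i^4,\qquad m_k=q_k^3L_k=L_{k+1}/q_k,\qquad
\beta_k=L_k^{1/2},\\
G_k=\prod_{i<k}g_i,\qquad t_k=L_{k+2}\,\beta_k/G_k,\qquad
\Lambda_k=L_{k+3}^4 .
\end{gather*}
All these numbers are powers of two, and $\beta_k/G_k$ is an increasing
sequence of integers. The symbol $H_k$ stands for any quantity bounded by
$2^{C(k+1)^2}$; like the constant $C$, it may change from line to line.
Since $\log L_k\asymp k^3$ and $\log G_k\asymp k^{5/2}$,
\begin{equation}\label{eq:scales}
L_{k+4}/L_k\le H_k,\qquad H_k/G_k\le C2^{-k},\qquad
G_k=L_k^{o(1)},\qquad t_k=L_k^{3/2+o(1)}.
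\end{equation}

A \emph{node of level $k$} is a point of $L_k\Z^3$, considered together
with its level. A path of level $k$ moves by steps of length $L_k$.

\begin{definition}[Cage]\label{def:cage}
Let $c$ be a node of level $k+1$ and $s\in[4,\bar s_{k+1}]$ an integer.
The \emph{grid} is the set of points of $c+[-sL_{k+1},sL_{k+1}]^3$ with
at least two coordinates in $m_k\Z$. The \emph{box} is the boundary of
$c+[-g_km_k,g_km_k]^3$. The \emph{cage} $P(c,s)$ is the set of nodes of
level $k$ lying on the grid or on the box.
\end{definition}

A cage is connected. Each node $c$ of level $k$ will receive an integer
\emph{size} $s(c)\in[4,\bar s_k]$. Let $c,c'$ be nodes of level $k$, let
$\phi,\phi'$ be isometries of $\R^3$, and put $M=\max(s(c),s(c'))$. We
say that, under $\phi,\phi'$, the nodes
\[
\text{\emph{touch} if }|\phi c-\phi'c'|\le5ML_k,\qquad
\text{\emph{clash} if }|\phi c-\phi'c'|\le\tfrac12ML_k .
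\]
The sizes are chosen so that two cages cannot touch in many places
without clashing somewhere.

\begin{lemma}[Choice of sizes]\label{lem:sizes}
The sizes of level $k$ can be chosen periodic under $L_{k+2}\Z^3$ and
such that the following holds for all cages $P,P'\subset L_k\Z^3$ and all
isometries $\phi,\phi'$. If no pair in $P\times P'$ clashes, then at most
$2^{Cn}$ pairs touch.
\end{lemma}

\begin{proof}
The constants in this proof are absolute. There are at most $2^{25n^2}$
residue classes. Give them independent sizes $s\in\{4,8,16,\dots\}$ with
$\Pr(s\ge4\cdot2^j)=2^{-nj}$. With probability tending to one as
$n\to\infty$, all sizes are at most $\bar s_k$.

By periodicity there are $2^{O(n^2)}$ pairs of cages to consider, and we
may take $\phi$ to be the identity. If some pair touches, the placed
centres are within $L_{k+2}$ of each other. Thus $\phi'$ agrees on $P'$,
up to an error $L_k$, with an isometry $\psi$ from a fixed list of length
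$2^{O(n^2)}$. Fix $P,P',\psi$. Call a pair \emph{near} if
$|c-\psi c'|\le8ML_k$ and \emph{deep} if $|c-\psi c'|\le ML_k/4$. Since
$M\ge4$, touching pairs are near and deep pairs clash.

Only pairs with $|c-\psi c'|\le8\bar s_kL_k$ matter. A residue class meets
a cage at most once, so it is involved in $O(\bar s_k^3)$ of these pairs.
Hence they split into $2^{O(n)}$ groups within each of which distinct
pairs involve disjoint residue classes. For every $t\ge0$,
\[
\Pr(M\ge32t)\ge\Pr(s\ge32t)\ge2^{-5n}\Pr(s\ge t)\ge2^{-5n-1}\Pr(M\ge t).
\]
Conditionally on which pairs of a group are near, these pairs are
therefore deep independently, each with probability at least
$2^{-5n-1}$. The probability that a group has at least $2^{6n}$ near
pairs and no deep pair is at most $\exp(-2^{n-1})$. A union bound over
the $2^{O(n^2)}$ groups and cases finishes the proof.
\end{proof}

Fix such sizes. The \emph{children} of a node $c$ of positive level are
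the elements of $P(c,s(c))$. Descendants are defined by iteration, a node
being its own descendant. By induction,
\begin{equation}\label{eq:radius}
\text{the descendants of a node $c$ of level $k$ lie in }B(c,2s(c)L_k).
\end{equation}

\begin{lemma}[Piercing]\label{lem:pierce}
If two nodes of level $k+1$ clash, there are $g_k$ points, at mutual
distances at least $m_k$, each within $L_k$ of a placed child of the
first node and of a placed child of the second. Each such pair of
children clashes.
\end{lemma}

\begin{proof}
Say $s(c)\ge s(c')$. The placed box of $c'$ lies inside the cube spanned
by the placed grid of $c$, and it encloses a ball of radius $g_km_k$. At
least $g_k$ parallel lines of the grid enter that ball, and each of them
crosses the box. Take one crossing point on each. The resulting children
are at distance at most $2L_k$, and sizes are at least $4$.
\end{proof}

\subsection{Mass and connectivity}

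\begin{definition}[Template]\label{def:template}
Let $\ee=(1,0,0)$ and let $R_j=\{t\ee:t\in L_j\Z,\ t\ge t_j\}$, regarded
as a set of nodes of level $j$. Let $S_k$ be the set of descendants of
level $k$ of the nodes of $\bigcup_{j\ge k}R_j$. The \emph{template} is
$S=S_0$, and its elements are \emph{sites}. A \emph{$k$-ancestor} of a
site is a node of $S_k$ from which it descends.
\end{definition}

A descendant of $R_j$ has first coordinate at least $t_j/2$, so every
site $v$ has a largest level $k(v)$ at which it has an ancestor. Every
node $t\ee$ of level $k$ with $t\ge t_{k+1}$ is a child of a node of
$R_{k+1}$. Hence an ancestor of level $k=k(v)$ has the form $t\ee$ with
$t_k\le t<t_{k+1}$, and $|v|\le2t_{k+1}$.

The set $S_k$ consists of the nodes lying on a union of closed edges and
squares of the cubical complex with vertex set $m_k\Z^3$. Disjoint closed
cells are at distance at least $m_k$. Therefore
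\begin{equation}\label{eq:local}
\text{nodes $c,c'\in S_k$ with $|c-c'|<m_k$ are joined by a path in }
S_k\cap B(c,3m_k).
\end{equation}

\paragraph{Random paths.}
Let $h_i$ be independent and uniform on $m_i\{0,\dots,q_i-1\}^3$, and put
$h^k=h_0+\dots+h_{k-1}$. We identify a path with the polygonal line it
traces. If $\pi$ is a path in $S_{k+1}$, then $\pi+h_k$ runs along the
grids of its nodes and is a path in $S_k$. By induction, if $\pi$ is a
path in $S_k$, then $\pi+h^k$ is a path in $S$. The coordinates of $h^k$
are independent, each uniform on $\beta_k^{1/2}$ values in $[0,L_k)$, and
every point of $\pi$ has two coordinates in $L_k\Z$. Thus for every site
$w$, even if $\pi$ depends on the $h_i$,
\begin{equation}\label{eq:hit}
\Pr(w\in\pi+h^k)\le3/\beta_k .
\end{equation}

Let $v=c_0,c_1,\dots,c_k$ be successive ancestors of a site. For $i<k$
choose a path $\pi_i$ from $c_i$ to $c_{i+1}+h_i$ among the children of
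$c_{i+1}$, and call $\pi_i+h^i$ the \emph{$i$th leg}. These legs form a
path from $v$ to $c_k+h^k$, the \emph{ascent} to level $k$. By
\eqref{eq:radius}, its $i$th leg lies in $B(v,L_{i+2}/2)$.

If $k=k(v)$, we continue with $c_j=t_j\ee$ for $j>k$. For $j\ge k$ let
$\pi_j$ follow $R_j$ from $c_j$ to $c_{j+1}$, and then three grid
segments to $c_{j+1}+h_j$. The leg $\pi_j+h^j$ lies in $B(0,2t_{j+1})$
and has length at most $2t_{j+1}$. All the legs together form an
unbounded path in $S$, the \emph{escape path} of $v$.

\begin{lemma}[Mass]\label{lem:mass}
Let $\eps>0$.
\begin{itemize}
\item[(a)] A ball of radius $r\ge L_j$ contains at most
$C_\eps rL_j^{1/2+\eps}$ sites descending from $R_j$.
\item[(b)] A ball of radius $r\ge1$ contains at most $C_\eps r^{3/2+\eps}$
sites.
\item[(c)] The set $A_\ell=\{v\in S:v\cdot\ee\le\ell\}$ has
$\ell^{4/3+o(1)}$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
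A node of level $k+1$ has at most $C(\bar s_{k+1}^3+g_k^2)q_k^6$
children, so a node of level $k$ has at most $L_k^{3/2+o(1)}$ descendants
of level $0$. In (a), at most $C\bar s_jr/L_j$ nodes of $R_j$ contribute,
by \eqref{eq:radius}. In (b), let $L_k\le r<L_{k+1}$. At most $H_k$ nodes
of level $k$ contribute, and the sites with no $k$-ancestor are counted
by (a) with $j<k$.

In (c), only rays with $t_j\le2\ell$ contribute. They have
$L_j\le\ell^{2/3+o(1)}$, and (a) with $r=C\ell$ gives the upper bound.
For the lower bound take the largest $k$ with $t_k\le\ell/4$. The paths
$R_k+h^k$ lie on $\beta_k=\ell^{1/3+o(1)}$ different lines, each carrying
at least $\ell/2$ sites of $A_\ell$.
\end{proof}

For $A\subset S$ let $\partial A$ be the set of sites outside $A$ at
distance $1$ from $A$.

\begin{lemma}[Isoperimetry]\label{lem:iso}
Let $A\subset S$ be finite and nonempty, and let $\eps>0$.
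\begin{itemize}
\item[(a)] $|A\cap B(p,r)|\le C_\eps r^{1+\eps}|\partial A|$ for all $p$
and all $r\ge1$.
\item[(b)] $A$ is covered by balls whose radii are at least $1$ and sum
to at most $C_\eps|\partial A|^{3+\eps}$.
\end{itemize}
\end{lemma}

\begin{proof}
The escape path of a site of $A$ must meet $\partial A$.

(a) Let $\nu_i(w)$ count the sites $v\in B(p,r)$ whose $i$th leg can
contain $w$. By \eqref{eq:hit},
\[
|A\cap B(p,r)|\le\sum_{w\in\partial A}\sum_{i\ge0}3\nu_i(w)/\beta_i .
\]
A site counted by $\nu_i(w)$ either lies within $L_{i+2}$ of $w$ or
descends from some $R_j$ with $j\le i$. For each of the $O(1+\log r)$
indices with $L_i\le r$, Lemma~\ref{lem:mass} thus gives
$\nu_i(w)\le C_\eps r^{1+\eps/2}\beta_i$. For the other indices
$\nu_i(w)\le C_\eps r^{3/2+\eps}$, and the sum of their $1/\beta_i$ is at
most $2r^{-1/2}$.

(b) Take the least $k$ with $\beta_k>6|\partial A|$. With positive
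probability no leg of index at least $k$ meets $\partial A$, and then an
earlier leg does. So each $v\in A$ with $k(v)\ge k$ lies within $L_{k+1}$
of $\partial A$. The other sites lie in $B(0,2t_k)$. By
\eqref{eq:scales}, $L_{k+1}\le C_\eps|\partial A|^{2+\eps}$ and
$t_k\le C_\eps|\partial A|^{3+\eps}$.
\end{proof}

\section{The fragments do not adhere}\label{sec:adhesion}

A continuous potential can distinguish only finitely many kinds of site
at a given energy resolution. We must therefore allow atoms that know
their place in the template only up to some level.

Write $v\equiv_kv'$ if $v=v'$, or if both sites have norm greater than
$\Lambda_k$, $v-v'\in L_{k+3}\Z^3$, and $S_j-v$ and $S_j-v'$ coincide in
$B(0,L_{k+2})$ for all $j\le k+1$. These are equivalence relations with
finitely many classes, and each refines the preceding one. By periodicity
of the sizes, if $v\equiv_kv'$ and $v$ has a $j$-ancestor with $j\le k+1$,
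then so does $v'$.

Two distinct atoms are \emph{bonded} if their distance is at most $4.1$.
A \emph{chain} is a sequence of atoms in which consecutive ones are
bonded.

\begin{definition}[Marked configuration]\label{def:marked}
A \emph{marked configuration} is a finite set $X\subset\R^3$ with sets of
\emph{faults} $F_0\subset F_1\subset\dots\subset X$ and, for each
$x\in X$, a site $v_x$ and an isometry $\phi_x$, such that:
\begin{itemize}
\item[(M1)] distinct atoms are at distance at least $\frac12$, and
$|\phi_xv_x-x|\le\frac1{100}$;
\item[(M2)] if $x\notin F_0$, $w\in S$ and $|w-v_x|=1$, some atom lies
within $\frac1{100}$ of $\phi_xw$;
\item[(M3)] if a chain from $x$ to $y$ has at most $\Lambda_{k+2}$ steps
and avoids $F_k$ except possibly at its last atom, there is a site
$w\equiv_kv_y$ with
\[
|\phi_x(w+p)-\phi_y(v_y+p)|\le2^{-k}/100\qquad(|p|\le\Lambda_k).
\]
\end{itemize}
Its \emph{fault weight} is $\|F\|=\sum_{k\ge0}2^{-k}|F_k|$. Two atoms are
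\emph{$k$-linked} if a chain of at most $\Lambda_k$ steps in
$X\setminus F_k$ joins them.
\end{definition}

\begin{proposition}[Adhesion bound]\label{prop:adhesion}
Let $I_k$ be the number of ordered pairs of distinct atoms at distance at
most $L_k$ that are not $k$-linked. Every marked configuration satisfies
\[
\sum_{k\ge1}L_{k-1}^{-6}\,I_k\le C\|F\|,
\]
with $C$ depending only on the template.
\end{proposition}

Fix a marked configuration. We first show that a few faults can neither
disconnect a cage nor let two clashing cages avoid each other.
Lemma~\ref{lem:sizes} then bounds the contacts at one level by those at
the next.

\paragraph{Lifting.}
The site $w$ in (M3) satisfies $|\phi_xw-y|\le\frac1{50}$, which
determines it. Let $v_x=w_0,w_1,\dots$ be a path in $S$ with at most
$\Lambda_{k+2}$ steps. It \emph{lifts at level $k$} to a chain
$x=x_0,x_1,\dots$ such that (M3) assigns $w_i$ to $x_i$. The lift
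continues until the path ends or the chain enters $F_k$. Indeed, suppose
$x_i\notin F_k$. Since $w_i\equiv_kv_{x_i}$, the point
$v_{x_i}+w_{i+1}-w_i$ is a site. Then (M2) and (M3) give an atom $x_{i+1}$
bonded to $x_i$ and within $\frac1{50}$ of $\phi_xw_{i+1}$, and the site
assigned to it can only be $w_{i+1}$.

Put $\Gamma_i=2^{-i}\beta_i/100$. A point $p$ is \emph{$k$-clean} if
\[
|F_k\cap B(p,L_{i+2})|\le\Gamma_i\qquad(0\le i\le k).
\]
An atom $x$ is \emph{$k$-good} if it is $k$-clean and $v_x$ has a
$k$-ancestor. Both properties pass from $k$ to smaller levels. As
$\Gamma_0<1$, a $k$-clean atom is not in $F_k$.

\begin{lemma}[Connection]\label{lem:connect}
Let $x$ be $k$-good.
\begin{itemize}
\item[(a)] Suppose the site $w$ has a $k$-ancestor, $|w-v_x|\le m_k/2$,
and $\phi_xw$ is within distance $1$ of a $k$-clean point. Then $x$ is
$k$-linked to an atom $y$ with $|y-\phi_xw|\le\frac1{50}$ and
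$v_y\equiv_kw$.
\item[(b)] Suppose $y$ is $k$-good, $|x-y|\le m_k/3$, and a chain of at
most $\Lambda_{k+2}$ steps in $X\setminus F_k$ joins $x$ to $y$. Then $x$
and $y$ are $k$-linked.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:radius}, $k$-ancestors of $v_x$ and $w$ are at distance
less than $m_k$. Join them by a path $\pi$ as in \eqref{eq:local}. The two
ascents to level $k$ and $\pi+h^k$ form a random path from $v_x$ to $w$,
with $\pi+h^k\subset B(v_x,L_{k+1})$. Call a site \emph{blocked} if its
image under $\phi_x$ is within $\frac1{50}$ of $F_k$. Each fault blocks at
most one site. By \eqref{eq:hit} and cleanliness at both ends, the path
meets a blocked site with probability at most
\[
2\sum_{i\le k}3\Gamma_i/\beta_i\le12/100 .
\]
Take an unblocked path and erase its loops. It lies in $B(v_x,L_{k+2})$,
so it has at most $\Lambda_k$ steps. Its lift avoids $F_k$ and ends at
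the required atom.

(b) Apply (a) to the site that (M3) assigns to $y$. By (M1), the atom
obtained is $y$.
\end{proof}

By \eqref{eq:scales}, we may fix $\kappa>0$ with
$\kappa\sum_{i\ge0}G_{i+2}/\Gamma_i<1$. A point $p$ is \emph{$k$-quiet} if
$|F_{k+1}\cap B(p,L_{k+4})|\le\kappa G_k$.

\begin{lemma}[Descent]\label{lem:descent}
Let nodes $c,c'$ of level $k\ge1$ clash under $\phi,\phi'$, with $\phi c$
within $L_{k+3}$ of a $k$-quiet point. Then they have descendants $w,w'$
of level $0$ such that $|\phi w-\phi'w'|\le2$ and every point of
$B(\phi w,3)$ is $(k+1)$-clean. The case $c=c'$, $\phi=\phi'$ is
included.
\end{lemma}

\begin{proof}
For $j=k-1,\dots,0$, apply Lemma~\ref{lem:pierce} to the current pair,
choose one of the $g_j$ points uniformly, and pass to the corresponding
children. The final pair satisfies $|\phi w-\phi'w'|\le2$, and $\phi w$
is within $3\bar s_jL_j$ of the point chosen at step $j$.

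Fix a point $b$ and an index $i$. At each step $j\ge i+2$, at most one
choice is compatible with $|\phi w-b|\le2L_{i+2}$, because
$2L_j+3\bar s_jL_j<m_j/2$. This event therefore has probability at most
$G_{i+2}/G_k$, a bound that is trivial when $i+2\ge k$. For $i\le k+1$,
quietness shows that the expected value of
$|F_{k+1}\cap B(\phi w,2L_{i+2})|$ is at most $\kappa G_{i+2}$. By
Markov's inequality and the choice of $\kappa$, with positive probability
all these counts are at most the respective $\Gamma_i$.
\end{proof}

Tile space by half-open cubes of side $L_k$, called \emph{$k$-cubes}. A
\emph{$k$-contact} is an ordered pair of $k$-good atoms at distance at
most $L_k$ that are not $k$-linked. A \emph{$k$-orphan} is a $k$-good atom
whose site has no $(k+1)$-ancestor. Let $T_k$ count the $k$-cubes
containing the first atom of a $k$-contact, and $O_k$ those containing a
$k$-orphan.

\begin{lemma}[Contact recursion]\label{lem:recursion}
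For $k\ge1$,
\[
T_k\le2^{Ck}\,T_{k+1}+C\,O_k+H_k|F_{k+1}|/G_k .
\]
\end{lemma}

\begin{proof}
Contacts involving a $k$-orphan account for at most $CO_k$ cubes. A fault
is within $L_{k+4}$ of at most $H_k$ cubes, so contacts whose first atom
is not $k$-quiet account for at most $H_k|F_{k+1}|/G_k$ cubes. We consider
only the remaining contacts $(x,y)$.

\emph{Step 1: passage to the next level.} The site $v_x$ has a
$k$-ancestor $c$ that is a child of a node of $S_{k+1}$. Apply
Lemma~\ref{lem:descent} with $c'=c$ and $\phi=\phi'=\phi_x$, and then
Lemma~\ref{lem:connect}(a). We obtain a $(k+1)$-clean atom $\hat x$,
$k$-linked to $x$, with $|\hat x-x|\le5\bar s_kL_k$. Its site is
$\equiv_k$ to a descendant of $c$, so $\hat x$ is $(k+1)$-good. Construct
$\hat y$ in the same way. If $\hat x$ and $\hat y$ were $(k+1)$-linked,
Lemma~\ref{lem:connect}(b) would make $x$ and $y$ $k$-linked. Hence
$(\hat x,\hat y)$ is a $(k+1)$-contact.

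It now suffices to fix a $(k+1)$-cube $K$ and to show that the contacts
with $\hat x\in K$ account for at most $2^{Ck}$ $k$-cubes. All the atoms
$x,y,\hat x,\hat y$ concerned lie within $L_{k+1}$ of $K$. Among the atoms
$\hat x,\hat y$ choose a maximal family $z_1,\dots,z_p$ no two of which
are $(k+1)$-linked. Let $\mathcal N_a$ be the set of $d\in S_{k+1}$ such
that $\phi_{z_a}d$ is within $3\bar s_{k+1}L_{k+1}$ of $K$. It has at most
$C\bar s_{k+1}^3$ elements.

\emph{Step 2: absence of clashes.} Let $a\ne b$, $d\in\mathcal N_a$ and
$d'\in\mathcal N_b$. Suppose that a child of $d$ and a child of $d'$
clash under $\phi_{z_a},\phi_{z_b}$. Lemma~\ref{lem:descent} gives
descendants $w,w'$. They lie within
$6\bar s_{k+1}L_{k+1}\le m_{k+1}/2$ of $v_{z_a}$ and $v_{z_b}$
respectively. By Lemma~\ref{lem:connect}(a) at level $k+1$, the atoms
$z_a,z_b$ are $(k+1)$-linked to two atoms at distance less than $3$,
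which are equal or bonded. Part (b) then makes $z_a,z_b$ $(k+1)$-linked,
a contradiction.

Thus no such children clash, and by Lemma~\ref{lem:pierce},
$|\phi_{z_a}d-\phi_{z_b}d'|>2L_{k+1}$. Each $\mathcal N_a$ contains an
ancestor of $v_{z_a}$. Comparing volumes gives $p\le C\bar s_{k+1}^3$.

\emph{Step 3: counting.} For each contact under consideration, $\hat x$
and $\hat y$ are $(k+1)$-linked to some $z_a$ and $z_b$, and $a\ne b$ by
Lemma~\ref{lem:connect}(b). Property (M3) at level $k$ gives sites
$w\equiv_kv_x$ and $w'\equiv_kv_y$ with $\phi_{z_a}w$ and $\phi_{z_b}w'$
within $\frac1{50}$ of $x$ and $y$. These sites descend from children
$c,c'$ of nodes $d\in\mathcal N_a$, $d'\in\mathcal N_b$. By
\eqref{eq:radius},
\[
|\phi_{z_a}c-\phi_{z_b}c'|\le2s(c)L_k+2s(c')L_k+L_k+1,
\]
so $c$ and $c'$ touch. There are at most $C\bar s_{k+1}^{12}$ choices of
$(a,b,d,d')$. For each, Step~2 and Lemma~\ref{lem:sizes} leave at most
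$2^{Cn}$ pairs $(c,c')$. Finally $x$ lies within $3\bar s_kL_k$ of
$\phi_{z_a}c$, hence in one of $C\bar s_k^3$ cubes. The product of these
numbers is at most $2^{Ck}$.
\end{proof}

\begin{lemma}[Orphans]\label{lem:orphans}
For $k\ge0$, $O_k\le H_k\sum_{j\ge k}|F_j|/G_j$.
\end{lemma}

\begin{proof}
Choose one orphan $x$ in each of the $O_k$ cubes and consider the escape
path of $v_x$. As in Lemma~\ref{lem:connect}, with probability at least
$\frac12$ its ascent to level $k$ is unblocked. In that event erase the
loops of the ascent and lift it at level $k$. Then, for $j=k,k+1,\dots$,
lift the $j$th leg at level $j$, starting from the atom last reached.

The sites met while lifting at level $j$ have norm at most $\Lambda_j/2$,
and for such sites $\equiv_j$ is equality. So each atom $y$ of the lift
has $v_y$ equal to the corresponding site of the path, and the procedure
is well defined. Since $X$ is finite and the path is unbounded, the lift
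stops, on some leg $j\ge k$, at an atom $b\in F_j$. The site $v_b$ lies on
that leg. For given $x,j,b$, this has probability at most $3/\beta_j$.

Summing the errors in (M3) over the successive lifts gives
$|\phi_bv_x-\phi_xv_x|\le\frac3{100}$. Hence $x$ lies within
$3\bar s_kL_k$ of the segment $\phi_b[0,t_{k+1}\ee]$. For given $b$, this
leaves at most $C\bar s_k^3t_{k+1}/L_k\le H_k\beta_k/G_k$ of the chosen
orphans. Therefore
\[
\frac{O_k}2\le\sum_{j\ge k}|F_j|\cdot\frac3{\beta_j}\cdot
\frac{H_k\beta_k}{G_k},
\]
and we conclude by $\beta_k/G_k\le\beta_j/G_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adhesion}]
For large $k$ no $v_x$ has a $k$-ancestor, so $T_k=0$. Iterating
Lemma~\ref{lem:recursion} gives
$T_k\le\sum_{j\ge k}H_j(O_j+|F_{j+1}|/G_j)$. With Lemma~\ref{lem:orphans}
and \eqref{eq:scales},
\begin{equation}\label{eq:sum}
\sum_{k\ge1}H_kT_k+\sum_{k\ge0}H_kO_k
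\le\sum_{j\ge0}\frac{H_j}{G_j}|F_{j+1}|\le C\|F\|.
\end{equation}
By double counting and (M1), the number of atoms that are not $k$-clean
is at most
\[
\sum_{i\le k}CL_{i+2}^3|F_k|/\Gamma_i\le H_kL_k^3|F_k|/\beta_k .
\]
A $k$-clean atom that is not $k$-good is an $i$-orphan for some $i<k$,
and there are at most $CL_i^3O_i$ of those. A pair counted by $I_k$ is a
$k$-contact or contains an atom that is not $k$-good. Thus
\[
L_{k-1}^{-6}I_k\le H_k\Bigl(T_k+\frac{|F_k|}{\beta_k}
+\sum_{i<k}\frac{L_i^3}{L_k^3}\,O_i\Bigr).
\]
The ratio of consecutive terms of $2^{C(k+1)^2}L_k^{-3}$ tends to zero,
so $\sum_{k>i}H_kL_i^3/L_k^3\le H_i$. Summing over $k$ and using
\eqref{eq:scales} and \eqref{eq:sum} proves the proposition.
\end{proof}

\section{The potential}\label{sec:potential}

\subsection{Distances identify sites}

Give $S$ the ultrametric $d(v,v')=\inf\{2^{-k}:v\equiv_kv'\}$, with the
value $2$ if there is no such $k$. Its completion $\Omega$ is compact and
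totally disconnected; we call its elements \emph{labels}. If
$v\equiv_{k+1}v'$, $|z|\le L_{k+2}$ and $v+z\in S$, then $v'+z\in S$ and
$v+z\equiv_kv'+z$. So each translation by $z\in\Z^3$ extends to a
continuous map $\xi\mapsto\xi+z$ defined on an open and closed subset of
$\Omega$. Let $Z(\xi)$ be the set of $z$ for which $\xi+z$ is defined.
The residue modulo $L_3\Z^3$ also extends to $\Omega$. In particular the
labels $\xi+z$ with $|z|\le200$ are distinct.

There is a Cantor set of real numbers that are algebraically independent
over $\Q$ \cite{myc}. Scale it by a small rational number and embed
$\Omega\times\{1,2,3\}$ in it. This gives a continuous map
$u:\Omega\to B(0,10^{-3})$ such that the coordinates of all the vectors
$u(\xi)$ are jointly algebraically independent. Put
\[
p_\xi(z)=z+u(\xi+z)-u(\xi),\qquad
\Sigma(\xi)=\{p_\xi(z):z\in Z(\xi),\ |z|\le30\},
\]
and note that $p_\xi(z+z')=p_\xi(z)+p_{\xi+z}(z')$. An \emph{edge} is a
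pair $\{\xi,\xi+z\}$ with $0<|z|\le60$, and its \emph{length} is
$|p_\xi(z)|$. The set $\cD$ of all lengths is compact. By algebraic
independence, different edges have different lengths.

\begin{lemma}[Exact recognition]\label{lem:exact}
Let $Y\subset B(0,26)$ contain $0$ and at least four other points, with
all mutual distances in $\cD$. There is exactly one
$(\xi,Q)\in\Omega\times O(3)$ with $Y\subset Q\Sigma(\xi)$.
\end{lemma}

\begin{proof}
Take five points of $Y$. Their ten distances name edges, which form a
graph $\mathcal G$ on labels. The Cayley--Menger determinant $\Pi$, a
polynomial in ten variables, vanishes at their squared distances. It is
irreducible \cite{ds}, and $\Pi(1,\dots,1)\ne0$ because the regular
four-dimensional simplex has positive volume.

In a graph with at most ten edges, other than $K_5$, every subgraph has a
vertex of degree at most three. Its vertices can then be ordered so that
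each has at most three earlier neighbours. Regard its squared edge
lengths as polynomials in the vectors $u(\xi)$. Their Jacobian is block
triangular and generically of full row rank, so these squared lengths are
algebraically independent. If $\mathcal G\ne K_5$, then $\Pi$, with some
variables possibly identified, would vanish identically. This contradicts
$\Pi(1,\dots,1)\ne0$.

So $\mathcal G=K_5$, with labels $\xi+z_1,\dots,\xi+z_5$. By the residues,
its edge lengths are the distances between the points $p_\xi(z_i)$. Their
squares annihilate $\Pi$, and any nine of them are algebraically
independent, so $\Pi$ generates their ideal of relations. They also
annihilate the polynomial obtained from $\Pi$ by the bijection between
pairs of points and edges. That polynomial is thus a constant multiple of
$\Pi$. A product of the squares of two different variables occurs in
$\Pi$ exactly when the corresponding pairs are disjoint. Hence the
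bijection preserves disjointness. It sends the four pairs at a point to
four mutually intersecting edges, which share a label, and so it is
induced by a labelling of the five points.

The label of a point is the common label of any two edges at that point.
It is therefore unchanged when one of the other four points is replaced,
and all of $Y$ is consistently labelled. Let $\xi$ be the label of $0$
and $\xi+z_y$ that of $y$. The map $p_\xi(z_y)\mapsto y$ preserves
distances and fixes $0$, which gives $Q$.

Conversely, if $Y\subset Q\Sigma(\xi)$, the lengths $|y|$ determine $\xi$
and all the $z_y$. Three of the nonzero vectors $p_\xi(z_y)$ are linearly
independent, by algebraic independence, so they determine $Q$.
\end{proof}

Let $X$ be finite, with minimal distance at least $\frac12$. For $x\in X$
let $\sigma(x)$ be the maximum of $\dist(|y-y'|,\cD)$ over distinct atoms
$y,y'\in B(x,26)$, or $0$ if there are none. Choose $(\xi_x,Q_x)$
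minimizing the continuous function
\[
(\xi,Q)\longmapsto\max_{y\in X\cap B(x,21)}\dist\bigl(y-x,Q\Sigma(\xi)\bigr).
\]
Call $x$ \emph{anchored} if its component in the bond graph has at least
five atoms. Then $B(x,16.4)$ contains at least five atoms.

\begin{lemma}[Approximate recognition]\label{lem:approx}
For all $\eps>0$ and $\Lambda\ge1$ there is $\delta>0$, independent of
$X$, with the following property. Suppose a chain of anchored atoms from
$x$ to $y$ has at most $\Lambda$ steps, and $\sigma\le\delta$ on it except
possibly at its last atom. Then for some $z\in Z(\xi_x)$,
\begin{equation}\label{eq:transport}
|y-x-Q_xp_{\xi_x}(z)|+d(\xi_y,\xi_x+z)+\|Q_y-Q_x\|\le\eps .
\end{equation}
\end{lemma}

\begin{proof}
Suppose this fails for one step, along configurations with $x=0$ and
$\sigma(0)\to0$. Pass to a subsequence along which $X\cap B(0,26)$
converges point by point to a set $Y$, its subsets $X\cap B(0,21)$ and
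$X\cap B(y,21)$ converge to $Y',Y''$, and $y$, $(\xi_x,Q_x)$,
$(\xi_y,Q_y)$ converge. Both $Y'$ and $Y''$ have at least five points.

Lemma~\ref{lem:exact} gives $Y\subset Q\Sigma(\xi)$. Writing the limit of
$y$ as $Qp_\xi(z)$, we have $Y''-Qp_\xi(z)\subset Q\Sigma(\xi+z)$. So the
minima defining $(\xi_x,Q_x)$ and $(\xi_y,Q_y)$ tend to zero. By
uniqueness in Lemma~\ref{lem:exact}, the limits of these pairs are
$(\xi,Q)$ and $(\xi+z,Q)$, a contradiction. The general case follows by
induction on $\Lambda$, since $u$ and the finitely many translations
involved are uniformly continuous, with open and closed domains.
\end{proof}

\subsection{Construction and energy bounds}

Multiply all lengths by $100$, so that the given potential $U$ is strictly
increasing on $[100,\infty)$. Put $U_0(r)=U(\max(r,100))$. This function
is negative and uniformly continuous, and $|U_0(r)|\le C(1+r)^{-6}$.
Define
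\[
\tau(\xi)=\frac12\sum_{z\in Z(\xi)\setminus\{0\}}U_0(|p_\xi(z)|),\qquad
\deg\xi=|\{z\in Z(\xi):0<|z|\le4\}|.
\]
Both functions are continuous. Every site starts an unbounded path, so
$\deg\xi\ge4$. Let $\mu\ge1+8\max|\tau|$ be a large number, to be fixed
below. \emph{In this subsection the constants $C,C_1$ do not depend on
$\mu$.} Set
\[
\theta(\xi)=\frac{\mu+\tau(\xi)}{\deg\xi}\in[\mu/C,\ \mu/4].
\]
At the length of an edge $\{\xi,\xi+z\}$ with $|z|\le4$, let $J$ take the
value $\theta(\xi)+\theta(\xi+z)$. This is well defined because the
length determines the edge, and continuous by compactness. Extend it to a
continuous function $J:[0,\infty)\to[0,\mu/2]$ vanishing on
$[4.1,\infty)$.

Choose $0<\eps_k\le10^{-3}2^{-k}/\Lambda_k$ so small that
$|r-r'|\le\eps_k$ and $d(\xi,\xi')\le\eps_k$ imply
\begin{equation}\label{eq:moduli}
|U_0(r)-U_0(r')|+|J(r)-J(r')|+|\theta(\xi)-\theta(\xi')|+|u(\xi)-u(\xi')|
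\le2^{-k}\Lambda_k^{-6}.
\end{equation}
Let $\delta_k$ be given by Lemma~\ref{lem:approx} for $\eps_k$ and
$\Lambda_{k+2}$. We may assume that $\delta_0<0.1$ and that $\delta_k$
decreases strictly to $0$. Let $\omega$ be continuous and nondecreasing,
with $\omega(0)=0$ and $\omega(\delta_k)=C_1\mu2^{-k}$ for a large
constant $C_1\ge1$. Let $\chi$ be a continuous cutoff with values in
$[0,1]$, equal to $1$ on $[0,52]$ and to $0$ on $[59,\infty)$. Define
\begin{equation}\label{eq:V}
V(r)=U_0(r)-J(r)+\chi(r)\,\omega\bigl(\dist(r,\cD)\bigr)
\qquad(r\ge\tfrac12).
\end{equation}
Extend $V$ continuously to $(0,\frac12]$ so that $V\ge V(\frac12)$ there
and $V=U$ near $0$. In the original units, $V$ is a modification of $U$.

\begin{lemma}[Minimizers are marked]\label{lem:marked}
If $C_1$ is large, every minimizer $X$ has minimal distance at least
$\frac12$ and satisfies $\sigma\le\delta_0$. An anchored atom $x$ has at
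most $\deg\xi_x$ bonds. Let $F_0$ consist of the atoms that are not
anchored or have fewer than $\deg\xi_x$ bonds, and put
$F_k=F_0\cup\{x:\sigma(x)>\delta_k\}$. Then $X$ can be marked with these
faults.
\end{lemma}

\begin{proof}
Each atom has nonpositive total interaction, since it could be moved to
infinity. Also $V(r)\ge-C\mu(1+r)^{-6}$, with $C$ independent of $C_1$.
Let $x$ have the largest number $j$ of other atoms within distance
$\frac12$. Every cube of side $\frac14$ holds at most $j+1$ atoms, so the
interaction of $x$ is at least $jC_1\mu-C\mu(j+1)$. For large $C_1$ this
forces $j=0$. Likewise, a pair at distance $r\le52$ with
$\dist(r,\cD)>\delta_0$ would give its atoms an interaction at least
$C_1\mu-C\mu>0$. Hence $\sigma\le\delta_0$.

By \eqref{eq:transport} with $\eps_0$, the bonds at an anchored atom $x$
correspond injectively to vectors $z\in Z(\xi_x)$ with
$0<|z|<\sqrt{17}$. This bounds their number by $\deg\xi_x$, and all these
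vectors occur when $x\notin F_0$.

It remains to replace labels by sites. The sets $F_k$ are constant from
some index $k^*$ on. Along a bond with an endpoint outside $F_{k^*}$,
\eqref{eq:transport} holds with $\eps=0$. It therefore holds with
$\eps=0$, for a unique $z$, between any two atoms of a component of the
graph of these bonds. In each component choose one atom $x$ and a site
$v_x$ close to $\xi_x$, and put $v_y=v_x+z$ for the others. In this way
every $v_y$ can be made arbitrarily close to $\xi_y$. Set
\[
\phi_x(p)=x+Q_x\bigl(p-v_x-u(\xi_x)\bigr).
\]
Properties (M1) and (M2) follow from the preceding paragraphs. In (M3)
take $w=v_x+z$, with $z$ from \eqref{eq:transport}. The required
inequality follows from \eqref{eq:transport} and \eqref{eq:moduli}. For
$k\ge k^*$ we have $w=v_y$. For the finitely many $k<k^*$, the relations
$w\in S$ and $w\equiv_kv_y$ hold once the sites are close enough to the
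labels, because $d(\xi_y,\xi_x+z)\le2^{-k}$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
If $\mu$ is large, every minimizer satisfies $E(X)+\mu|X|\ge\|F\|$.
\end{lemma}

\begin{proof}
We estimate the three terms of \eqref{eq:V}.

\emph{The bonds.} If $x$ is anchored, $y$ is bonded to $x$ and
$\sigma(x)\le\delta_k$, then \eqref{eq:transport} and \eqref{eq:moduli}
give $J(|x-y|)\le\theta(\xi_x)+\theta(\xi_y)+2^{-k}$. Taking the largest
such $k$, with no error if $\sigma(x)=0$, we see that the errors sum to
at most $C\|F\|$. An anchored atom collects $\theta(\xi_x)$ per bond. Its
total is $\mu+\tau(\xi_x)$ outside $F_0$, and is smaller by at least
$\mu/C$ on $F_0$. An atom that is not anchored has at most three bonds.
Assigning it half of each gives at most
$3\mu/4\le\mu+\tau(\xi_x)-\mu/8$. Hence
\[
-\sum_{\{x,y\}}J(|x-y|)\ge-\mu|X|-\sum_x\tau(\xi_x)
+\frac\mu C|F_0|-C\|F\|.
\]

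\emph{The penalty.} An atom of $F_k\setminus F_{k-1}$, $k\ge1$,
contributes $2^{1-k}$ to $\|F\|$, and its ball of radius $26$ contains a
pair with penalty at least $\mu2^{-k}$. A pair lies in boundedly many
such balls. The total penalty is thus at least
$(\mu/C)(\|F\|-2|F_0|)$.

\emph{The tail.} Give an ordered pair $(x,y)$ of distinct atoms the least
level $k\ge1$ with $|x-y|\le L_k$. By Proposition~\ref{prop:adhesion},
the pairs not linked at their level contribute at least $-C\|F\|$.

For each other pair fix a linking chain, and let $j\in[k,\infty]$ be the
supremum of the levels whose faults it avoids. Then \eqref{eq:transport}
holds with $\eps_j$, where $\eps_\infty=0$. For fixed $x$, the resulting
vectors $z$ are nonzero and distinct. Since $U_0<0$, the corresponding
terms $\frac12U_0(|p_{\xi_x}(z)|)$ sum to at least $\tau(\xi_x)$.
Replacing $|p_{\xi_x}(z)|$ by $|x-y|$ costs nothing if $j=\infty$, and at
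most $2^{-j}\Lambda_j^{-6}$ otherwise. In the latter case both atoms are
within $5\Lambda_j$ of one atom of $F_{j+1}$, which is possible for at
most $C\Lambda_j^6|F_{j+1}|$ pairs. Therefore
\[
\sum_{\{x,y\}}U_0(|x-y|)\ge\sum_x\tau(\xi_x)-C\|F\|.
\]

Adding the three estimates gives $E(X)+\mu|X|\ge(\mu/C-C)\|F\|$.
\end{proof}

Fix such a $\mu$, and put $\Delta_N=V_N^*+\mu N\ge0$.

\begin{lemma}[Upper bound]\label{lem:upper}
$\Delta_N\le N^{1/4+o(1)}$.
\end{lemma}

\begin{proof}
For finite $A\subset S$, the configuration $\{v+u(v):v\in A\}$ pays no
penalty. In the whole template each site has energy
$\tau(v)-\theta(v)\deg v=-\mu$. Accounting for the missing pairs gives
\[
\Delta_{|A|}\le C\mu\sum_{v\in A}\ \sum_{w\in S\setminus A}|v-w|^{-6}.
\]
Let $\ell_0$ be the largest integer with $|A_{2\ell_0}|\le N$. By
Lemma~\ref{lem:mass}(c), $\ell_0=N^{3/4+o(1)}$. Average the inequality
over $A=A_\ell$ for the integers $\ell\in(\ell_0,2\ell_0]$. A pair $v,w$
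is separated by at most $|v-w|$ values of $\ell$, and
$\sum_{z\ne0}|z|^{-5}<\infty$. We find $N_1\in[N^{1-o(1)},N]$ with
$\Delta_{N_1}\le C\mu N/\ell_0$. Let $N'<N/2$ be the remainder of $N$
modulo $N_1$. By subadditivity, with $\Delta_0=0$,
\[
\Delta_N\le\frac N{N_1}\Delta_{N_1}+\Delta_{N'}
\le N^{1/4+o(1)}+\Delta_{N'},
\]
and iteration proves the lemma.
\end{proof}

\subsection{The diameter}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ be a minimizer of size $N$, marked as in Lemma~\ref{lem:marked}.
Take the least $k$ with $L_k\ge N$, so that $2^k=N^{o(1)}$, and put
$b=|F_k|$. By Lemmas~\ref{lem:lower} and~\ref{lem:upper},
\begin{equation}\label{eq:b}
b\le N^{o(1)}\Delta_N\le N^{1/4+o(1)}.
\end{equation}

Let $Y$ be a component of the bond graph on $X\setminus F_k$, and fix
$x\in Y$. Since $N\le\Lambda_k$, (M3) gives a bijection between $Y$ and a
set $A_Y\subset S$, under which each atom lies within $\frac1{50}$ of the
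$\phi_x$-image of its site. By the one-step argument used for lifting,
each site of $\partial A_Y$ corresponds in the same way to an atom bonded
to $Y$. That atom is not in $Y$, so it is in $F_k$. Atoms have boundedly
many bonds, whence $\sum_Y|\partial A_Y|\le Cb$.

Sum Lemma~\ref{lem:iso}(a) over the components and add the faults. This
gives
\begin{equation}\label{eq:ball}
|X\cap B(p,r)|\le C_\eps r^{1+\eps}b\qquad(r\ge1).
\end{equation}
By Lemma~\ref{lem:iso}(b), $X$ is covered by balls whose radii are at
least $1$ and sum to at most $C_\eps b^{3+\eps}$. Projections of $X$ have
no gap longer than $100$ in the present units, so
\begin{equation}\label{eq:diam}
\diam X\le C_\eps b^{3+\eps}.
\end{equation}

For $r\le N$, \eqref{eq:b} and \eqref{eq:ball} give the asserted bound on
balls; for $r>N$ it is trivial. Applied to a ball containing $X$, it
yields $\diam X\ge N^{3/4-o(1)}$. The reverse inequality follows from
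\eqref{eq:b} and \eqref{eq:diam}. Finally, the lower bound on the
diameter and \eqref{eq:diam} give $b\ge N^{1/4-o(1)}$, and then
\eqref{eq:b} gives $\Delta_N=N^{1/4+o(1)}$.
\end{proof}

\section{What the theorem leaves open}\label{sec:open}

The diameter of the true Lennard--Jones minimizers remains undetermined.
Theorem~\ref{thm:main} shows that a proof of the cube-root law, or of any
exponent below $3/4$, cannot rest only on continuity, stability, a
uniform minimal distance, the singularity at the origin and the exact
form of the attractive branch. The same applies to a proof that the
surface energy is positive. Some further information on the shape or
regularity of the well must enter.

Our potential has infinitely many narrow wells, and we obtain no modulus
of continuity. Corollary~\ref{cor:smooth} rules out uniform estimates for
smooth potentials, but it does not produce a single smooth
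counterexample. Nor is the exponent claimed to be extremal. It comes from
the mass $L^{3/2}$ that our cages need in order to pierce every
overlapping copy, and lighter frameworks would call for control of many
interpenetrating copies at once.

\begin{question}[The optimal exponent]\label{q:exponent}
Let $\alpha^*$ be the supremum of
$\limsup_N\log(\diam X_N)/\log N$ over all stable modifications of $\VLJ$
and all their minimizers, so that $\frac34\le\alpha^*\le1$. Is
$\alpha^*=1$, making the exponent of the layer bound optimal for the
class? Can the exponent exceed $\frac13$ for a fixed smooth modification?
\end{question}

\section*{Declarations}

\paragraph{Data availability.} The proofs use no data and no machine
computation.

\begin{thebibliography}{99}

\bibitem{afs} Y.~Au Yeung, G.~Friesecke and B.~Schmidt, Minimizing atomic
configurations of short range pair potentials in two dimensions:
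crystallization in the Wulff shape, \emph{Calc. Var. Partial Differential
Equations} 44 (2012), 81--100.

\bibitem{bl} X.~Blanc and M.~Lewin, The crystallization conjecture: a
review, \emph{EMS Surv. Math. Sci.} 2 (2015), 255--306.

\bibitem{bk} M.~Boutin and G.~Kemper, On reconstructing $n$-point
configurations from the distribution of distances or areas, \emph{Adv. in
Appl. Math.} 32 (2004), 709--735.

\bibitem{ds} C.~D'Andrea and M.~Sombra, The Cayley--Menger determinant is
irreducible for $n\ge3$, \emph{Siberian Math. J.} 46 (2005), 71--76.

\bibitem{drs} B.~Durand, A.~Romashchenko and A.~Shen, Fixed-point tile
sets and their applications, \emph{J. Comput. System Sci.} 78 (2012),
731--764.

\bibitem{gacs} P.~G\'acs, Reliable cellular automata with
self-organization, \emph{J. Stat. Phys.} 103 (2001), 45--267.

\bibitem{ggtz} I.~Gkioulekas, S.~J.~Gortler, L.~Theran and T.~Zickler,
Trilateration using unlabeled path or loop lengths, \emph{Discrete
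Comput. Geom.} 71 (2024).

\bibitem{hr} G.~C.~Hamrick and C.~Radin, The symmetry of ground states
under perturbation, \emph{J. Stat. Phys.} 21 (1979), 601--607.

\bibitem{hw} D.~Haussler and E.~Welzl, $\eps$-nets and simplex range
queries, \emph{Discrete Comput. Geom.} 2 (1987), 127--151.

\bibitem{ks} A.~Kuznetsov and N.~V.~Sahinidis, New bounds and formulations
for the deterministic global optimization of Lennard--Jones clusters,
\emph{J. Global Optim.} (2025).

\bibitem{lecomteB} G.~Lecomte, A certified refinement and asymptotic
analysis of the Kuznetsov--Sahinidis diameter bound for Lennard--Jones
clusters, arXiv:2607.09555 (2026).

\bibitem{lecomte} G.~Lecomte, The certification limits of KS-type layer
relaxations: a square-root ceiling and its breakdown, arXiv:2607.12134
(2026).

\bibitem{li} X.~Li, Exact global optimality and uniqueness of six- and
seven-particle Lennard--Jones clusters via spectral Gram relaxations,
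arXiv:2611.37098 (2026).

\bibitem{myc} J.~Mycielski, Independent sets in topological algebras,
\emph{Fund. Math.} 55 (1964), 139--147.

\end{thebibliography}

\end{document}
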